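# Optimal Robust Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Matrix Completion (RMC) asks for a rank-$r$, $\mu$-incoherent $m\times n$ matrix, $m\le n$, given a random sample of its entries of which some are grossly wrong. We show that $O(\mu^2rn\log n)$ samples suffice for exact recovery when an $O(1/(\mu^2r))$ fraction of the samples in each row and column is corrupted. Both bounds are optimal up to constants, and the corruptions may be chosen after the sample is drawn. This answers a question of Cherapanamjeri, Gupta and Jain, whose theorem needs $\mu^4r^2n\log^2n\log^2(1/\epsilon)$ samples for accuracy $\epsilon$, and corruptions independent of the sample. The estimator is a convex program, which we solve in time nearly linear in $n$. The main tool is a sampling inequality that holds for all matrices at once, proved by a compression argument.

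## 1 Introduction

We study the following problem:

$$\text{RMC:}\qquad\text{recover a rank-}r\text{ matrix }L^*\in\mathbb R^{m\times n}\text{ from }\Omega\text{ and }\mathcal P_\Omega(M)=\mathcal P_\Omega(L^*)+S^*.$$

Here $\Omega$ is a random set of positions, $\mathcal P_\Omega$ zeroes the entries outside $\Omega$, and $S^*$ is a sparse matrix supported in $\Omega$. Throughout, $m\le n$ and $k=\mu^2r$, where $\mu$ is the incoherence of $L^*$ (Assumption 1). We write $\kappa$ for the condition number of $L^*$ and $\sigma$ for a known upper bound on $\|L^*\|$.

Cherapanamjeri, Gupta and Jain [CGJ] tolerate a fraction $c/k$ of corruptions in each row and column. For $n=O(m)$, they reach error $\epsilon$ from $O(k^2n\log^2n\log^2(k\sigma/\epsilon))$ samples. Their work leaves open the question that motivated it:

*Is exact recovery possible with the optimal number of samples and the optimal fraction of corruptions simultaneously?*

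We answer it affirmatively. The other nonconvex guarantees for RMC that we know are at least quadratic in $k$ and polynomial in $\kappa$ [YPCC, WW]. Convex guarantees with nearly optimal sample size assume that the corruptions have random support [Li, CJSC, CFMY].

**Matrix Completion (MC):** For $S^*=0$, Hariri [Har] and Yan et al. [Yan] recently proved that nuclear norm minimization needs only $O(kn\log n)$ samples, improving on [Che, DC]. They construct a dual certificate for one fixed sign matrix. This does not cover corruptions chosen after sampling, and our proof is different. For fast algorithms, the best bound we know is $O(kn\log n\log(2k\kappa))$, due to Cai, Lu and You [CLY].

**RPCA:** In robust PCA all entries are available, and the fraction $c/k$ is known to be achievable [HKZ, NNSAJ]. As observed in [CGJ], an RMC algorithm solves this problem while reading only part of the input.

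Our contributions are:

**(a) RMC:** Exact recovery from $O(kn\log n)$ samples with a fraction $c/k$ of adaptive corruptions, for any aspect ratio. Accuracy $\epsilon$ is reached in time $n\cdot\mathrm{poly}(k,\log(n\sigma/\epsilon))$ (Theorem 1). The exponent of $k$ in this time is larger than in [CGJ]. We therefore give a second algorithm which, in the model of [CGJ], improves both their sample size and their running time (Theorem 2).

**(b) Matrix Completion:** The optimal sample size is attained in time nearly linear in $n$.

**(c) RPCA:** It suffices to read $O(kn\log n)$ entries.

**Notations:** $\|A\|$, $\|A\|_F$ and $\|A\|_*$ are the operator, Frobenius and nuclear norms, while $\|A\|_1$ and $\|A\|_\infty$ are entrywise. Row $v$ of $A$ is $A_v$. The sum and the maximum of the Euclidean row norms are $\|A\|_{2,1}$ and $\|A\|_{2,\infty}$. The set $\mathcal V$ is the disjoint union of the row indices $i$ and the column indices $j$, and $N=m+n$. We put $\nu_i=\sqrt{k/m}$ and $\nu_j=\sqrt{k/n}$. A set of positions is *$\beta$-sparse* if it has at most $\beta n$ elements in each row and $\beta m$ in each column. We assume $n\ge2$ and $\epsilon\le\sigma$. All unspecified constants are absolute. Running times count real arithmetic operations, with the SVD of an $s\times s$ matrix charged $O(s^3)$.

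**Paper Organization:** Section 2 describes the algorithms. Section 3 states the results and outlines the main proof. The Appendix contains the full proofs.

## 2 Algorithm

Let $p$ be the sampling probability. We use the convex objective of [CLMW, CJSC], with the following weight:

$$f(L)=\|L\|_*+\lambda\|\mathcal P_\Omega(M-L)\|_1,\qquad\lambda=\frac{1800\,k}{p\sqrt{mn}}.\tag{1}$$

Algorithm 1 minimizes $f$ in stages and keeps its iterate in factored form. Suppose $L=XY^\top$, where $X^\top X=Y^\top Y$ is a diagonal $s\times s$ matrix. Let $D=(D_1;D_2)\in\mathbb R^{N\times s}$, and let $W$ be a symmetric $N\times N$ matrix with upper right $m\times n$ block $W_{12}$. A stage approximately minimizes the convex model

$$h(D,W)=\|L\|_*+\langle X,D_1\rangle+\langle Y,D_2\rangle+\tfrac12\operatorname{tr}W+\lambda\|\mathcal P_\Omega(M-L-D_1Y^\top-XD_2^\top-W_{12})\|_1$$

by mirror descent. The variable $D$ moves the existing factors, and $W\succeq0$ adds new directions.

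Let $y_v(D)$, $v\in\mathcal V$, be the rows of $m^{-1/2}D_1Y^\top$ and $n^{-1/2}D_2X^\top$. With $\pi=1+1/\log N$, define

$$\|D\|_\sharp=\|D\|_F+\sum_v\|y_v(D)\|,\qquad\psi(D)=\|D\|_F^2+\sum_v\|y_v(D)\|^\pi.$$

For a small constant $c_1$, set
$$\eta=\frac{c_1}{k},\quad\delta=\frac{c_1}{k^2},\quad\gamma=\frac{c_1}{k^3\log n},\quad J=\Big\lceil\frac{\log n}{c_1\gamma}\Big\rceil,\quad C_0=11000.$$

> **Algorithm 1 (MD-RMC).** Set $L=0$ and $\tau=3600kr\sigma$. While $8\sqrt n\,\tau>\epsilon$:
>
> 1. Divide the data and $L$ by $\tau$. Factor $L=XY^\top$ as above, padding with zero columns so that $s\ge r$. Set $A=0$ and $B=0$.
> 2. For $t=1,\dots,J$, define
> $$D^t=\arg\min_{\psi(D)\le C_0}\ \langle A,D\rangle+\psi(D),\qquad W^t=\frac{22\,e^{-B}}{1+\operatorname{tr}e^{-B}}.$$
> Compute $\tilde D^t$ and a low-rank $\tilde W^t\succeq0$ such that, for all $u,v$,
> $$\|\tilde D^t-D^t\|_\sharp\le\delta,\qquad|\tilde W^t_{uv}-W^t_{uv}|\le\delta\sqrt{W^t_{uu}W^t_{vv}}.\tag{2}$$
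> Add $\gamma$ times a subgradient of $h$ at $(\tilde D^t,\tilde W^t)$ to $(A,B)$.
> 3. Let $(\bar D,\bar W)$ be the average of the $(\tilde D^t,\tilde W^t)$. Set $L\leftarrow(X+\eta\bar D_1)(Y+\eta\bar D_2)^\top+\eta\bar W_{12}$.
> 4. Undo the scaling and set $\tau\leftarrow(1-\eta/4)\tau$.
>
> Return $L$.

Restarted mirror descent for sharp recovery problems appears in [DW], and linearization in the factors appears in [CCD+]. Sketching the matrix exponential is due to [AK].

**Thresholding algorithm:** When the corruptions are independent of $\Omega$, a simpler method applies. It adds clipping to the multiscale spectral iteration of [CLY]. Let $\mathrm{clip}_\zeta$ truncate entries to $[-\zeta,\zeta]$, and let $\mathcal S_\theta$ replace each singular value $x$ by $(x-\theta)_+$.

> **Algorithm 2 (T-RMC).** Set $T=\lceil\log_2(2\sqrt k\,\sigma/\epsilon)\rceil$, $q=p/T$ and $L^{(0)}=0$. Extract from $\Omega$ independent samples $\Omega_0,\dots,\Omega_{T-1}$ of rate $q$. For $t=0,\dots,T-1$:
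>
> 1. Set $\tau=2^{-t}\sigma$, $\zeta=k\tau/\sqrt{mn}$ and $\theta=\tau/40$.
> 2. Set $\hat M=L^{(t)}+q^{-1}\mathcal P_{\Omega_t}(\mathrm{clip}_\zeta(M-L^{(t)}))$.
> 3. Compute $L^{(t+1)}$ of rank at most $r$ with $\|L^{(t+1)}-\mathcal S_\theta(\hat M)\|_F\le\tau/(4n)$.
>
> Return $L^{(T)}$.

To extract the samples, first thin $\Omega$ to rate $1-(1-q)^T\le p$. Then give each surviving position $T$ independent Bernoulli$(q)$ membership bits, conditioned on not all being zero.

## 3 Analysis

**Assumption 1 (Rank and incoherence).** $L^*$ is a fixed matrix of rank $r$ with compact SVD $U\Sigma V^\top$. It satisfies $\|U\|_{2,\infty}\le\mu\sqrt{r/m}$ and $\|V\|_{2,\infty}\le\mu\sqrt{r/n}$. In particular $k\ge r\ge1$.

**Assumption 2 (Sampling).** Each position lies in $\Omega$ independently with probability $p$.

**Assumption 3 (Sparsity).** The support of $S^*$ is a $(cp/k)$-sparse subset of $\Omega$, where $c=1/28800$. Otherwise $S^*$ is arbitrary, and it may depend on $\Omega$.

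**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\alpha\ge1$, and suppose that*
$$\mathbb E|\Omega|=pmn\ \ge\ C\alpha\,\mu^2r\,n\log n.$$
*With probability at least $1-n^{-\alpha}$ over $\Omega$, the following hold for every $S^*$ satisfying Assumption 3.*

*(a) $L^*$ is the unique minimizer of (1).*

*(b) With probability at least $1-n^{-\alpha}$ over its own randomness, Algorithm 1 returns a factored $\hat L$ with $\|\hat L-L^*\|_F\le\epsilon$, in time $(|\Omega|+n)\cdot\mathrm{poly}(k,\alpha,\log(n\sigma/\epsilon))$.*

Both thresholds are optimal up to constants. For the sample size, take $m=n$, $r\le n/4$, $k\le n$ and $p\le\min\{1/2,\,k\log n/(16n)\}$. Then every estimator fails with probability at least $1/2-o(1)$ on some uncorrupted instance [Har, Theorem D.1], by an argument going back to [CT].

For the corruptions, let $k$ divide $m$ and $n$. Let $L^*$ consist of $r$ diagonal all-ones blocks of size $(m/k)\times(n/k)$. At the sampling rate of Theorem 1, the support of $\mathcal P_\Omega(L^*)$ is $(2p/k)$-sparse with high probability. So with $c=2$, both $L^*$ and $-L^*$ could be corrupted to the zero matrix.

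The model of [CGJ] replaces Assumption 3 by the following. At our sampling rates it implies Assumption 3 with high probability, by the Chernoff bound.

**Assumption 3′.** $S^*=\mathcal P_\Omega(\tilde S^*)$ for a fixed matrix $\tilde S^*$ with $(c'/k)$-sparse support, where $c'\le c/2$ is a small constant.

**Theorem 2.** *Let Assumptions 1, 2 and 3′ hold, let $\alpha\ge1$, and suppose that*
$$\mathbb E|\Omega|\ge C\alpha\,\mu^2r\,n\log n\,\log(2\mu^2r\sigma/\epsilon).$$
*With probability at least $1-n^{-\alpha}$, Algorithm 2 returns $\hat L$ with $\|\hat L-L^*\|_F\le\epsilon$ in time $O(\alpha r\,\mathbb E|\Omega|\log n)$.*

**Table 1.** Orders of magnitude for $n=O(m)$, with $\ell=\log(2k\sigma/\epsilon)$. Times omit logarithmic factors.

| | Samples | Corrupted fraction | Time |
|---|---|---|---|
| [Har, Yan] | $kn\log n$ | none | semidefinite program |
| [CLY], gradient method | $kn\log n\log(n\kappa)$ | none | $krn$ |
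| [CGJ] | $k^2n\,\ell^2\log^2n$ | $1/k$, independent of $\Omega$ | $k^2rn$ |
| Theorem 2 | $kn\,\ell\log n$ | $1/k$, independent of $\Omega$ | $krn$ |
| Theorem 1 | $kn\log n$ | $1/k$, adaptive | $\mathrm{poly}(k)\,n$ |

**Result for Matrix Completion:** Take $S^*=0$ in Theorem 1.

**Corollary 1.** *Under Assumptions 1 and 2, $O(kn\log n)$ samples suffice, with high probability, to compute $L^*$ to any accuracy $\epsilon$ in time $n\cdot\mathrm{poly}(k,\log(n\sigma/\epsilon))$.*

**Result for Robust PCA:** Apply Theorem 1 to a random subsample of the input.

**Corollary 2.** *Let $M=L^*+\tilde S^*$ satisfy Assumptions 1 and 3′, with $m\ge Ck\log n$. With high probability, $O(kn\log n)$ random entries of $M$ determine $L^*$ exactly, and accuracy $\epsilon$ is reached in the time of Corollary 1.*

### 3.1 Proof Outline for Theorem 1

We measure errors in two norms:

$$R(\Delta)=\min\Big\{\|\Delta_0\|_*+\sqrt{k/m}\,\|B\|_{2,1}+\sqrt{k/n}\,\|A\|_{2,1}\ :\ \Delta=\Delta_0+BV^\top+UA^\top\Big\},$$

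$$Q(\Delta)=\max\Big\{\langle Z,\Delta\rangle\ :\ \|Z\|_{2,\infty}\le\sqrt{k/m},\ \ \|Z^\top\|_{2,\infty}\le\sqrt{k/n}\Big\}.$$

The use of row and column norms in matrix completion goes back to [Che].

Moving from $L^*$ to $L^*+\Delta$ changes the nuclear norm by at least $R(\Delta)-3Q(\Delta)$. The corruptions can lower the second term of $f$ by at most $R(\Delta)/8$. Both facts are deterministic, so it remains to bound $Q$. This is the key lemma.

**Lemma 1.** *Under the hypotheses of Theorem 1, with probability at least $1-2n^{-25\alpha}$,*
$$8Q(\Delta)\le R(\Delta)+\lambda\|\mathcal P_\Omega(\Delta)\|_1\qquad\text{for all }\Delta\in\mathbb R^{m\times n}.$$

To prove it, we rescale the entries of $\Delta$ and approximate the result in $\|\cdot\|_\infty$ using $O(t\log n)$ bits, for each $t$. A single potential bounds the *sum over all $t$* of the squared errors. A union bound therefore costs only one logarithm.

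The potential is a layered version of the log-determinant regularizer of online learning [Chr, MHT]. Deriving covers from online mistake bounds follows [Zha]. Sharing one convexity budget among all scales is in the spirit of [vH].

Lemma 1 gives $f(L)-f(L^*)\ge R(L-L^*)/8$, which proves part (a). For part (b), this growth places $L^*$ in a region where $h$ has Lipschitz constant $\mathrm{poly}(k)$. Each stage then shrinks the gap bound by a factor $1-\Omega(1/k)$.

**Conclusion.** Adaptive corruptions at the optimal rate cost only a constant factor in the sample complexity of matrix completion. We have not optimized constants or run experiments. It remains open to obtain the guarantee of Theorem 1 in the running time of Theorem 2.

## 4 Appendix

Section 4.1 collects common lemmas. Sections 4.2 and 4.3 prove Theorems 1 and 2. Section 4.4 proves Lemma 1 and can be read on its own.

### 4.1 Common Lemmas

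We use the following known facts.

- **(F1) Chernoff.** A sum of independent indicators with mean at least $2x$ is below $x$ with probability at most $e^{-x/4}$. If its mean is at most $x$, it exceeds $2x$ with probability at most $e^{-x/3}$.
- **(F2) Bernstein [Tro].** Let $Z_l$ be independent centered $d_1\times d_2$ matrices with $\|Z_l\|\le b$. Suppose $\|\sum\mathbb EZ_lZ_l^\top\|$ and $\|\sum\mathbb EZ_l^\top Z_l\|$ are at most $v$. Then $\|\sum Z_l\|=O(\sqrt{vu}+bu)$ with probability at least $1-(d_1+d_2)e^{-u}$.
- **(F3) Powers–Størmer [PS].** For $A,B\succeq0$, $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$.
- **(F4) Regret [Sha, Theorem 2.11].** Let $\Psi$ be $a$-strongly convex with respect to a norm on a compact convex set, with oscillation at most $b$. Let the $g_t$ have dual norm at most $G$, and let $x_t$ minimize $\gamma\sum_{u<t}\langle g_u,x\rangle+\Psi(x)$ on the set. Then $\sum_{t\le J}\langle g_t,x_t-x\rangle\le b/\gamma+\gamma JG^2/a$ for every $x$ in the set.
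- **(F5) Entropy [KST].** On positive semidefinite $d\times d$ matrices of trace one, $\operatorname{tr}(Z\log Z)$ is $\frac12$-strongly convex with respect to $\|\cdot\|_*$ and has oscillation $\log d$.
- **(F6) Johnson–Lindenstrauss.** A normalized Gaussian map into dimension $O(\delta^{-2}\log(N/\beta))$ preserves all inner products among $N$ given vectors $x_u$ up to $\delta\|x_u\|\|x_v\|$, with probability at least $1-\beta$.

Write $P_U=UU^\top$, $P_V=VV^\top$ and $\Delta^\perp=(I-P_U)\Delta(I-P_V)$.

**Lemma 2.** *For every $\Delta$:*

1. $n^{-1/2}\|\Delta\|_*\le R(\Delta)\le\|\Delta\|_*$.
2. $\|U^\top\Delta V\|_*\le R(\Delta)$, $\ \|\Delta V\|_{2,1}\le\sqrt m\,R(\Delta)$ *and* $\|\Delta^\top U\|_{2,1}\le\sqrt n\,R(\Delta)$.
3. *If $\Gamma$ is $\beta$-sparse, then* $\|\mathcal P_\Gamma(\Delta)\|_1\le\beta\sqrt{mn}\,R(\Delta)$.
4. $R(\Delta)\le2Q(\Delta)+\|\Delta^\perp\|_*$.

*Proof.* By its definition, $R$ has dual norm
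$$\|H\|_\diamond=\max\{\|H\|,\ \sqrt{m/k}\,\|HV\|_{2,\infty},\ \sqrt{n/k}\,\|H^\top U\|_{2,\infty}\}.$$
Claim 1 follows from $\|H\|\le\|H\|_\diamond\le\sqrt n\|H\|$. Claim 2 follows from $\|UOV^\top\|_\diamond\le\|O\|$, from $\|EV^\top\|_\diamond\le\sqrt m\|E\|_{2,\infty}$, and from the analogous bound for $UE^\top$.

For claim 3, let $H$ be a sign matrix supported in $\Gamma$. Its absolute row and column sums are at most $\beta n$ and $\beta m$. Hence $\|H\|\le\beta\sqrt{mn}$, $\|HV\|_{2,\infty}\le\beta n\sqrt{k/n}$ and $\|H^\top U\|_{2,\infty}\le\beta m\sqrt{k/m}$. So $\|H\|_\diamond\le\beta\sqrt{mn}$.

For claim 4, let $\|H\|_\diamond\le1$. The rows of $H-H^\perp=P_UH(I-P_V)+HP_V$ have norm at most $2\sqrt{k/m}$. Symmetrically, its columns have norm at most $2\sqrt{k/n}$. Therefore $\langle H,\Delta\rangle=\langle H-H^\perp,\Delta\rangle+\langle H,\Delta^\perp\rangle\le2Q(\Delta)+\|\Delta^\perp\|_*$. ∎

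**Lemma 3.** *Let $g(L)=\|L\|_*-\langle UV^\top,L\rangle\ge0$. On the event of Lemma 1, under Assumption 3, every $L$ satisfies*
$$f(L)-f(L^*)\ge\tfrac12g(L)+\tfrac18R(L-L^*).$$

*Proof.* Put $\Delta=L-L^*$, $R=R(\Delta)$, $Q=Q(\Delta)$ and $x=\lambda\|\mathcal P_\Omega(\Delta)\|_1$. Testing $L$ against $UV^\top$ plus the polar factor of $\Delta^\perp$ gives $g(L)\ge\|\Delta^\perp\|_*\ge R-2Q$. Also $|\langle UV^\top,\Delta\rangle|\le Q$. Hence
$$\|L\|_*-\|L^*\|_*=g(L)+\langle UV^\top,\Delta\rangle\ge\tfrac12g(L)+\tfrac12R-2Q.$$
Let $\Gamma$ be the support of $S^*$. By Lemma 2(3),
$$\lambda\|S^*-\mathcal P_\Omega(\Delta)\|_1-\lambda\|S^*\|_1\ge x-2\lambda\|\mathcal P_\Gamma(\Delta)\|_1\ge x-3600cR=x-R/8.$$
Add the two bounds and use $2Q\le(R+x)/4$. ∎

### 4.2 Algorithm MD-RMC

**Proof of Theorem 1.** By Lemma 1 and (F1), with probability at least $1-n^{-\alpha}$ the conclusion of Lemma 1 holds and $\Omega$ is $2p$-sparse. We work on this event throughout this subsection. It does not involve $S^*$. Lemma 3 gives part (a).

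For part (b), Lemma 2 gives
$$\lambda\|\mathcal P_\Omega(\Delta)\|_1\le3600k\,R(\Delta)\le3600k\|\Delta\|_*.\tag{3}$$
In particular $f(0)-f(L^*)\le3600kr\sigma$. So the invariant $f(L)-f(L^*)\le\tau$ holds initially, and Lemma 5 below preserves it. After $O(k\log(n\sigma/\epsilon))$ stages the algorithm stops, and then
$$\|L-L^*\|_F\le\sqrt n\,R(L-L^*)\le8\sqrt n\,\tau\le\epsilon.$$
Lemma 6 bounds the running time. ∎

In the next two lemmas we consider one stage after rescaling. Thus $f(L)-f(L^*)\le1$, and Lemma 3 gives $R(L-L^*)\le8$ and $g(L)\le2$.

**Lemma 4.** *There are $D^*$ and $W^*\succeq0$ with $\psi(D^*)\le C_0$, $\operatorname{tr}W^*\le22$ and $h(D^*,W^*)=f(L^*)$. Moreover, $h$ is $O(k^{3/2})$-Lipschitz in $D$ with respect to $\|\cdot\|_\sharp$.*

*Proof.* For $O\in\mathbb R^{r\times s}$ with $OO^\top=I$, put $X^*=U\Sigma^{1/2}O$, $Y^*=V\Sigma^{1/2}O$ and $D^*=(X^*-X;\,Y^*-Y)$. Choose $O$ to minimize $\|D^*\|_F$, and let $W^*=D^*D^{*\top}$. Since $\|L\|_*=\frac12(\|X\|_F^2+\|Y\|_F^2)$, expanding gives $h(D^*,W^*)=f(L^*)$.

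*Frobenius norm.* Let $P_\pm=(U^\top X\pm V^\top Y)/2$. Then
$$2g(L)=\|(I-P_U)X\|_F^2+\|(I-P_V)Y\|_F^2+4\|P_-\|_F^2\le4.$$
Consequently $\|D^*\|_F^2\le4+2\|P_+-\Sigma^{1/2}O'\|_F^2$ for every $O'$ with orthonormal rows. The symmetric part of $U^\top LV$ is $P_+P_+^\top-P_-P_-^\top$. So Lemma 2(2) gives $\|P_+P_+^\top-\Sigma\|_*\le8+1$. Choose $O'$ with $P_+=(P_+P_+^\top)^{1/2}O'$. Then (F3) yields $\operatorname{tr}W^*=\|D^*\|_F^2\le22$.

*Row norms.* Let
$$\Delta'=D_1^*Y^{*\top}+X^*D_2^{*\top}=L^*-L+D_1^*D_2^{*\top}.$$
Then $R(\Delta')\le8+11=19$. Put $K_1=P_UD_1^*Y^{*\top}$ and $K_2=X^*D_2^{*\top}P_V$. Their sum is $P_U\Delta'P_V$, so $\|K_1+K_2\|_F\le19$.

Optimality of $O$ under rotations makes $X^{*\top}D_1^*+Y^{*\top}D_2^*$ symmetric. Hence $E=X^{*\top}D_1^*-D_2^{*\top}Y^*$ is symmetric. The identities $X^\top X=Y^\top Y$ and $X^{*\top}X^*=Y^{*\top}Y^*$ give $E+E^\top=D_1^{*\top}D_1^*-D_2^{*\top}D_2^*$. So $\|E\|_F\le11$, and
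$$\langle K_1,K_2\rangle=\langle X^{*\top}D_1^*,\,D_2^{*\top}Y^*\rangle\ge-\tfrac14\|E\|_F^2.$$
Thus $\|K_1\|_F^2+\|K_2\|_F^2\le19^2+61\le21^2$. Since $D_1^*Y^{*\top}=\Delta'P_V-K_2$, Lemma 2(2) gives $\|D_1^*Y^{*\top}\|_{2,1}\le40\sqrt m$. Likewise $\|D_2^*X^{*\top}\|_{2,1}\le40\sqrt n$.

Let $\phi(D)=\sum_v\|y_v(D)\|$, and define $\phi^*$ in the same way from $X^*,Y^*$. By Cauchy–Schwarz, $|\phi(D)-\phi^*(D)|\le\|D^*\|_F\|D\|_F$. So $\phi(D^*)\le80+22$, and $\psi(D^*)\le22+102^2\le C_0$.

*Lipschitz bound.* Substitute $X=X^*-D_1^*$ and $Y=Y^*-D_2^*$. The definition of $R$ gives
$$R(D_1Y^\top+XD_2^\top)\le\sqrt k\,\phi^*(D)+5\|D\|_F=O(\sqrt k)\|D\|_\sharp.$$
The same bound holds for $|\langle X,D_1\rangle+\langle Y,D_2\rangle|$, because
$$\langle X^*,D_1\rangle+\langle Y^*,D_2\rangle=\langle UV^\top,\,D_1Y^{*\top}+X^*D_2^\top\rangle.$$
Now apply (3). ∎

**Lemma 5.** *If (2) holds throughout the stage, the new iterate $L'$ satisfies $f(L')-f(L^*)\le1-\eta/4$.*

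*Proof.* We first show that $\psi$ is $\Omega(1/\log n)$-strongly convex with respect to $\|\cdot\|_\sharp$ on $\{\psi\le C_0\}$. On this set, Hölder's inequality gives $\sum_v\|y_v\|^{2-\pi}\le e^2C_0$. Along a segment with direction $\dot D$, omit the $y_v$ that vanish identically. The function $\psi$ is continuously differentiable, and except at finitely many points,
$$\psi''\ge2\|\dot D\|_F^2+(\pi-1)\sum_v\|y_v\|^{\pi-2}\|\dot y_v\|^2\ge2\|\dot D\|_F^2+\frac{\pi-1}{e^2C_0}\Big(\sum_v\|\dot y_v\|\Big)^2.$$
This proves the strong convexity.

Every subgradient of $h$ has components
$$G_D=(X-\lambda ZY;\ Y-\lambda Z^\top X),\qquad G_W=\frac12I-\frac\lambda2\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\tag{4}$$
where $Z$ is supported in $\Omega$ and $\|Z\|_\infty\le1$. By Lemma 4, $G_D$ has dual norm $O(k^{3/2})$. By (3), $\|G_W\|=O(k)$.

The matrix $W^t$ minimizes $\langle B,W\rangle+22\operatorname{tr}(\hat W\log\hat W)$ over $\{W\succeq0,\ \operatorname{tr}W\le22\}$, where $\hat W=\mathrm{diag}(W/22,\,1-\operatorname{tr}W/22)$. Let $G^t$ be the subgradient used at step $t$. Applying (F4) to each block, with (F5) for the second, gives
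$$\frac1J\sum_t\langle G^t,(D^t,W^t)-(D^*,W^*)\rangle\le O\Big(\frac{\log n}{\gamma J}+\gamma k^3\log n\Big)=O(c_1).$$

Replacing $D^t$ by $\tilde D^t$ changes each term by $O(k^{3/2}\delta)$. Replacing $W^t$ by $\tilde W^t$ changes it by at most
$$11\delta+\delta\lambda\sum_{(i,j)\in\Omega}\sqrt{W^t_{ii}W^t_{jj}}=O(k\delta),$$
where we applied (3) to a rank-one matrix. By convexity, $h(\bar D,\bar W)\le f(L^*)+\frac12$ when $c_1$ is small.

Finally, we have $\|\bar D\|_F=O(1)$ and $\|\bar W_{12}\|_*\le\frac12\operatorname{tr}\bar W$. Also $\|X'Y'^\top\|_*\le\frac12(\|X'\|_F^2+\|Y'\|_F^2)$ for any $X',Y'$. Bound the loss of $\eta^2\bar D_1\bar D_2^\top$ by (3), and use convexity with $h(0,0)=f(L)$. This gives
$$f(L')\le h(\eta\bar D,\eta\bar W)+O(k\eta^2)\le f(L^*)+(1-\eta)+\eta/2+O(c_1\eta).$$
The claim follows for small $c_1$. ∎

**Lemma 6.** *With probability at least $1-n^{-\alpha}$, Algorithm 1 can be carried out, including (2), in the time stated in Theorem 1.*

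*Proof.* Write "poly" for a polynomial in $k$, $\alpha$ and $\log(n\sigma/\epsilon)$. There are poly inner iterations in total.

*Computing $\tilde W^t$.* By (4), $B$ has $O(|\Omega|+n)$ nonzero entries and $\|B\|=O(k\log n)$. A Taylor polynomial $P$ in $B$ of degree poly satisfies $\|P-e^{-B/2}\|\le\frac{\delta}{100}e^{-\|B\|/2}$. So each row of $P$ has relative error at most $\delta/100$. Let $\Xi$ be a fresh Gaussian map from (F6) with accuracy $\delta/100$, and put
$$\tilde W^t=\frac{22\,(P\Xi)(P\Xi)^\top}{1+\|P\Xi\|_F^2}.$$
With poly columns in $\Xi$, this satisfies (2) in all iterations with probability at least $1-n^{-\alpha}$.

Each stage adds poly columns to the factors, so $s$ remains poly. Residuals on $\Omega$, subgradients and refactorizations therefore cost $(|\Omega|+n)\cdot$poly.

*Computing $\tilde D^t$.* Let $D(\beta)$ minimize $\beta\langle A,D\rangle+\psi(D)$ without constraints. By Lagrange duality, $D^t=D(\beta)$ for the largest $\beta\in[0,1]$ with $\psi(D(\beta))\le C_0$. For fixed $\beta$, the problem separates into $N$ strongly convex problems of dimension $s$. The ellipsoid method solves each in time polynomial in $s$ and the number of bits of accuracy.

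Strong convexity shows that $D(\cdot)$ is $\|A\|_F$-Lipschitz and that, for $\beta<\beta'$,
$$\|D(\beta')-D(\beta)\|_F^2\le\psi(D(\beta'))-\psi(D(\beta)).$$
We may therefore bisect on $\beta$, stopping when the interval is short or when $\psi(D(\beta))$ is within the working accuracy of $C_0$. By the invariant, $X$, $Y$ and $A$ have norms $(n\sigma/\epsilon)^{O(1)}$. So $O(\log(n\sigma/\epsilon))$ bits and bisection steps suffice. ∎

### 4.3 Algorithm T-RMC

Call an $m\times n$ matrix *$\tau$-flat* if its $(i,j)$ entry has modulus at most $\tau\nu_i\nu_j$ and each row or column $v$ has norm at most $\tau\nu_v$.

**Proof of Theorem 2.** We show by induction that $E=L^*-L^{(t)}$ is $\tau$-flat with $\tau=2^{-t}\sigma$. Assumption 1 gives the case $t=0$.

Condition on the earlier rounds. Lemmas 7 and 8 below show that $\mathcal S_\theta(\hat M)-L^*$ is $(\tau/4)$-flat. The error allowed in step 3 is also $(\tau/4)$-flat, because $\nu_i\nu_j\ge1/n$ and $\nu_v\ge1/n$. This completes the induction. Summing over rows gives $\|L^{(T)}-L^*\|_F\le\sqrt k\,2^{-T}\sigma\le\epsilon$.

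The hypothesis makes $qm/(\alpha k\log n)$ at least a large constant. With $p\le1$, it also forces $T\le m$. A union bound over the rounds gives the stated probability, and Lemma 9 gives the running time. ∎

Fix a round and write $\hat M=L^*+H$. A calligraphic letter denotes the symmetric dilation, indexed by $\mathcal V$; for example $\mathcal H=\left(\begin{smallmatrix}0&H\\H^\top&0\end{smallmatrix}\right)$. Put $U_0=\mathrm{diag}(U,V)$.

**Lemma 7.** *If $E$ is $\tau$-flat, then with probability at least $1-n^{-\alpha-3}$ we have $\|H\|\le\theta/2$ and $\|e_v^\top\mathcal H^aU_0\|\le(\theta/2)^a\nu_v$ for all $v$ and all $a\ge0$.*

*Proof.* Put $\beta=\theta/16$ and $\bar\nu=\sqrt{k/m}$. Split $H=H_1+H_2$, where
$$H_1=q^{-1}\mathcal P_{\Omega_t}(E)-E,\qquad H_2=q^{-1}\mathcal P_{\Omega_t}\big(\mathrm{clip}_\zeta(E+\tilde S^*)-E\big).$$

Since $\|E\|_\infty\le\zeta$, the matrix $H_2$ vanishes off the corrupted samples and has entries of modulus at most $2\zeta/q$. By (F1), its support is $(2c'q/k)$-sparse. For small $c'$ we have $4c'\tau\le\beta$, and hence
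$$\|H_2\|\le\beta,\qquad\sum_u|(\mathcal H_2)_{vu}|\,\nu_u\le\beta\nu_v.$$

Next, (F2) gives
$$\|H_1\|\le\beta,\qquad\|e_v^\top\mathcal H_1K\|\le\beta(\nu_v/\bar\nu)\|K\|_{2,\infty}\tag{5}$$
for any given $K\in\mathbb R^{N\times2r}$ independent of the samples in row or column $v$. In the first bound, the variance parameter is at most $\tau^2\bar\nu^2/q$ and the summands are at most $\tau\bar\nu^2/q$. In the second, with $\|K\|_{2,\infty}=1$, these quantities are at most $\tau^2\nu_v^2/q$ and $\tau\nu_v\bar\nu/q$.

We now use a leave-one-out argument (cf. [DC]). Let $\mathcal H_{-v}$ be $\mathcal H$ with row and column $v$ zeroed. Put $K_a=\mathcal H^aU_0$ and $K_a^v=\mathcal H_{-v}^aU_0$. By a union bound, (5) holds for all $K_a^v$ with $a\le n$. We claim that, with $x=(8\beta)^a$ and $a\le n$,
$$\|e_v^\top K_a\|\le x\nu_v,\qquad\|K_a-K_a^v\|\le x\nu_v\qquad\text{for all }v.$$
This is clear for $a=0$. For the inductive step, write
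$$K_{a+1}-K_{a+1}^v=\mathcal H(K_a-K_a^v)+\mathcal He_ve_v^\top K_a^v+e_ve_v^\top\big(\mathcal H_1K_a^v+\mathcal H_2K_a+\mathcal H_2(K_a^v-K_a)\big).$$
Row $v$ of $K_a^v$ vanishes for $a\ge1$, and $\|K_a^v\|_{2,\infty}\le2x\bar\nu$. So the five terms have total norm at most $(2+2+2+1+1)\beta x\nu_v$. This proves the second claim for $a+1$. The first follows because row $v$ of $K_{a+1}^v$ is zero.

For $a>n$, use $\|\mathcal H\|^a\le(2\beta)^a\le(8\beta)^a\nu_v$. ∎

**Lemma 8.** *On the event of Lemma 7, $L'=\mathcal S_\theta(\hat M)$ has rank at most $r$, and $L'-L^*$ is $10\theta$-flat.*

*Proof.* The rank bound follows from $\sigma_{r+1}(\hat M)\le\theta/2$. Let $(\hat U,\Lambda)$ collect the eigenpairs of $\mathcal L^*+\mathcal H$ whose eigenvalues exceed $\theta$ in modulus. As in [NNSAJ, CGJ], iterating the eigenvalue equation gives
$$\hat U=\sum_{a\ge0}\mathcal H^aU_0K\Lambda^{-a},\qquad K=U_0^\top\mathcal L^*\hat U\Lambda^{-1},\qquad\|K\|\le\tfrac32.$$

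Write $|A|=\max\{\|A\|,\ \max_v\|A_v\|/\nu_v\}$. Let $\Pi=U_0U_0^\top$ and $B=(I-\Pi)\hat U\Lambda=(I-\Pi)\mathcal H\hat U$. The series and Lemma 7 give $|\hat U|\le3$ and $|B|\le2\theta$. Also $|U_0|\le1$.

We have $\mathcal L'=\hat U\Lambda\Gamma\hat U^\top$ for a diagonal $\Gamma$ with entries in $[0,1]$. Therefore
$$\mathcal L'-\mathcal L^*=\Pi(\mathcal L'-\mathcal L^*)\Pi+B\Gamma\hat U^\top+U_0(U_0^\top\hat U\Gamma)B^\top.$$
A product $A'K'A''^\top$ has $(u,v)$ entry at most $|A'|\,\|K'\|\,|A''|\,\nu_u\nu_v$ in modulus. Its row $u$ has norm at most $|A'|\,\|K'\|\,|A''|\,\nu_u$. Since $\|L'-L^*\|\le\frac32\theta$, the three terms contribute $\frac32\theta+6\theta+2\theta\le10\theta$. ∎

**Lemma 9.** *On the same event, step 3 can be carried out in time $O(\alpha(|\Omega_t|r+nr^2)\log n)$, with failure probability at most $n^{-\alpha-3}$.*

*Proof.* We use subspace iteration [HMT]. Let $\Xi$ be an $n\times r$ Gaussian matrix. Let $P$ project onto the range of $(\hat M\hat M^\top)^a\hat M\Xi$, with $a=O(\alpha\log n)$, and set $L^{(t+1)}=\mathcal S_\theta(P\hat M)$. This takes the stated time, because $\hat M$ is a sparse matrix plus one of rank at most $r$.

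Let $\Xi_1$ and $\Xi_2$ be the coordinates of $\Xi$ along the top $r$ and the remaining right singular vectors of $\hat M$. With the stated probability, $\|\Xi_2\Xi_1^{-1}\|\le n^{O(\alpha)}$. Let $u_l$ be a left singular vector with singular value $\sigma_l>\theta$. Applying $(\hat M\hat M^\top)^a\hat M\Xi$ to $\Xi_1^{-1}e_l$ shows that $\sigma_l\|(I-P)u_l\|\le\theta4^{-a}n^{O(\alpha)}$. Hence $\|(I-P)L'\|_*\le\theta/n^2$.

The function $F(Z)=\frac12\|Z-\hat M\|_F^2+\theta\|Z\|_*$ is minimized globally by $L'$, and subject to $Z=PZ$ by $L^{(t+1)}$. Strong convexity and $\|L'-\hat M\|\le\theta$ give
$$\tfrac12\|L^{(t+1)}-L'\|_F^2\le F(PL')-F(L')\le2\theta^2/n^2.$$
So $\|L^{(t+1)}-L'\|_F\le2\theta/n\le\tau/(4n)$. ∎

### 4.4 Proof of Lemma 1

Put $\bar u_i=U_i/\nu_i$ and $\bar v_j=V_j/\nu_j$. These are fixed vectors of norm at most one. A *weight* is a vector $w$ of positive integers indexed by $\mathcal V$, with $\sum_iw_i\le2m$ and $\sum_jw_j\le2n$.

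Let $\mathcal Z$ be the compact convex set of pairs $z=(G,\xi)$, where $G\succeq0$ is an $N\times N$ matrix with unit diagonal and $\xi=(\xi_v)_{v\in\mathcal V}$ is a family of vectors in the unit ball of $\mathbb R^r$. Define
$$F^w(z)_{ij}=\frac{\sqrt{w_iw_j}\,G_{ij}+w_i\langle\xi_i,\bar v_j\rangle+w_j\langle\bar u_i,\xi_j\rangle}{\sqrt{\max(w_i,w_j)}}.$$
This is linear in $z$, and
$$|F^w(z)_{ij}|\le3\sqrt{\max(w_i,w_j)}.\tag{6}$$
Let $\mathcal F$ be the set of all matrices $F^w(z)$, over all weights $w$ and all $z\in\mathcal Z$. It does not depend on $\Omega$.

**Lemma 10 (Compression).** *There are sets of matrices $\mathcal N_0,\dots,\mathcal N_{mn}$ with $|\mathcal N_t|\le n^{20t}$ such that every $F\in\mathcal F$ satisfies*
$$\sum_{t=0}^{mn}\ \min_{F'\in\mathcal N_t}\|F-F'\|_\infty^2\le180\,n.$$

*Proof.* Fix $F=F^w(z^*)$.

*The potential.* Let $\mathcal V_l=\{v:w_v\ge l\}$, and let $G[\mathcal V_l]$ be the corresponding principal submatrix. Define
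$$\Phi(z)=-\sum_{l\ge1}\log\det\frac{I+G[\mathcal V_l]}2+\sum_vw_v\|\xi_v\|^2.$$
Each determinant is at least $2^{-|\mathcal V_l|}$, and is at most $1$ by Hadamard's inequality. Since $\sum_l|\mathcal V_l|=\sum_vw_v\le4n$, we have $0\le\Phi\le7n$.

Put $K_l=I+G[\mathcal V_l]$. The second derivative of $\Phi$ in a direction $\dot z=(\dot G,\dot\xi)$ is
$$\Phi''=\sum_l\|K_l^{-1/2}\dot G[\mathcal V_l]K_l^{-1/2}\|_F^2+2\sum_vw_v\|\dot\xi_v\|^2.$$
As $\mathcal V_1=\mathcal V$, the potential is strictly convex. The diagonal entries of $K_l$ equal $2$. So the $l$-th summand is at least $\dot G_{ij}^2/4$ whenever $l\le\min(w_i,w_j)$. By Cauchy–Schwarz, for all $i,j$,
$$F^w(\dot z)_{ij}^2\le\Big(\sqrt{\min(w_i,w_j)}\,|\dot G_{ij}|+\sqrt{w_i}\,\|\dot\xi_i\|+\sqrt{w_j}\,\|\dot\xi_j\|\Big)^2\le5\,\Phi''.\tag{7}$$

*Greedy approximation.* Start from $\mathcal Z_0=\mathcal Z$. Let $z_t$ be the minimizer of $\Phi$ on $\mathcal Z_t$. Let $\gamma_t=\|F-F^w(z_t)\|_\infty$, attained at position $(i_t,j_t)$. Choose an interval $I_t=[a/n,(a+1)/n]$, $a\in\mathbb Z$, that contains $F_{i_tj_t}$. Set
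$$\mathcal Z_{t+1}=\{z\in\mathcal Z_t:F^w(z)_{i_tj_t}\in I_t\}.$$
These sets are compact and convex, and all contain $z^*$.

The derivative of $\Phi$ at $z_t$ towards $z_{t+1}$ is nonnegative. Also, $F^w(z_{t+1})$ and $F^w(z_t)$ differ by at least $\gamma_t-1/n$ at $(i_t,j_t)$. So (7) gives
$$\Phi(z_{t+1})-\Phi(z_t)\ge\tfrac1{10}(\gamma_t-1/n)_+^2.$$
Summing over $t$,
$$\sum_{t=0}^{mn}\gamma_t^2\le140n+2(mn+1)/n^2\le144n.$$

*Truncation.* List $\mathcal V$ as $v_1,\dots,v_N$ in order of decreasing weight, and put $w_{v_t}=0$ for $t>N$. Let $F_t$ agree with $F^w(z_t)$ at positions whose row or column is among $v_1,\dots,v_t$, and let it vanish elsewhere. By (6),
$$\|F-F_t\|_\infty^2\le\gamma_t^2+9w_{v_{t+1}}.$$
These errors sum to at most $144n+36n=180n$.

*Counting.* Let $\mathcal N_t$ be the set of all matrices $F_t$ obtained as $w$ and $z^*$ vary. We claim that $F_t$ is determined by the $t$ records
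$$(i_u,\ j_u,\ w_{i_u},\ w_{j_u},\ I_u,\ v_{u+1},\ w_{v_{u+1}}),\qquad0\le u<t,$$
where the last two fields are omitted for $u\ge N$.

Let $\mathcal I=\{i_u,j_u:u<t\}$. Given $z\in\mathcal Z_t$, replace $G$ by the direct sum of $G[\mathcal I]$ and an identity matrix, and set $\xi_v=0$ for $v\notin\mathcal I$. This preserves all the constraints. By the Fischer and Hadamard determinant inequalities, it does not increase $\Phi$. So the unique minimizer $z_t$ has this form.

On points of this form, $\Phi$, the constraints and the numerator of $F^w$ involve only the weights in $\mathcal I$. Those weights are recorded, so the records determine $z_t$ and the numerator. The denominator is needed only when $i$ or $j$ is among $v_1,\dots,v_t$. In that case $\max(w_i,w_j)$ is the weight of whichever comes first in the list, which is also recorded. This proves the claim.

By (6), a record takes at most $n^2\cdot(2n)^2\cdot10n^{3/2}\cdot(2n)^2\le n^{20}$ values. ∎

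**Lemma 11.** *Let $b=\lceil100\alpha\log n\rceil$. With probability at least $1-2n^{-25\alpha}$, every $F\in\mathcal F$ satisfies*
$$p\|F\|_F^2\le6\|\mathcal P_\Omega(F)\|_F^2+4400\,bn.$$

*Proof.* Let $d=\lceil2b/p\rceil\le3b/p$. For each $t$ with $d(t+1)\le mn$ and each $F'\in\mathcal N_t$, fix the positions of the $d(t+1)$ entries of $F'$ of largest modulus. By (F1), each of these sets contains at least $b(t+1)$ elements of $\Omega$, except with total probability at most
$$\sum_{t\ge0}n^{20t}e^{-b(t+1)/4}\le2n^{-25\alpha}.$$

Assume this event and fix $F\in\mathcal F$. Let $\delta_t$ be its $\|\cdot\|_\infty$-distance to $\mathcal N_t$. Let $x_l$ and $y_l$ be the $l$-th largest moduli of the entries of $F$ and $\mathcal P_\Omega(F)$ respectively, taken to be zero for $l>mn$.

For the nearest $F'\in\mathcal N_t$, the $d(t+1)$ largest moduli are all at least $x_{d(t+1)}-\delta_t$. At least $b(t+1)$ of those positions are observed, and at each of them $|F_{ij}|\ge x_{d(t+1)}-2\delta_t$. So
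$$x_{d(t+1)}\le y_{b(t+1)}+2\delta_t.$$
Grouping the $x_l$ in blocks of $d$ and the $y_l$ in blocks of $b$ gives
$$\|F\|_F^2\le d\,x_1^2+d\sum_{t\ge0}x_{d(t+1)}^2\le d\,x_1^2+\frac{2d}b\|\mathcal P_\Omega(F)\|_F^2+8d\sum_t\delta_t^2.$$
By (6), $x_1^2\le18n$. By Lemma 10, $\sum_t\delta_t^2\le180n$. Substituting $d\le3b/p$ completes the proof. ∎

**Proof of Lemma 1.** Assume the event of Lemma 11. By homogeneity we may take $R:=R(\Delta)=\sqrt{mn}$. Let $\Delta=\Delta_0+BV^\top+UA^\top$ be an optimal decomposition. Using the SVD, write $(\Delta_0)_{ij}=\langle x_i,x_j\rangle$ for vectors $(x_v)_{v\in\mathcal V}$ with
$$\sum_i\|x_i\|^2=\sqrt{m/n}\,\|\Delta_0\|_*,\qquad\sum_j\|x_j\|^2=\sqrt{n/m}\,\|\Delta_0\|_*.$$
Define
$$w_i=1+\big\lfloor\|x_i\|^2+\sqrt{k/n}\,\|B_i\|\big\rfloor,\qquad w_j=1+\big\lfloor\|x_j\|^2+\sqrt{k/m}\,\|A_j\|\big\rfloor.$$
Then $\sum_iw_i\le m+\sqrt{m/n}\,R=2m$, and similarly $\sum_jw_j\le2n$. So $w$ is a weight.

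Let $G$ have unit diagonal and off-diagonal entries $\langle x_u,x_v\rangle/\sqrt{w_uw_v}$. It is a Gram matrix plus a nonnegative diagonal matrix, so $G\succeq0$. Let $\xi_i=\sqrt{k/n}\,B_i/w_i$ and $\xi_j=\sqrt{k/m}\,A_j/w_j$. Then $(G,\xi)\in\mathcal Z$, and $F=F^w(G,\xi)$ has entries
$$F_{ij}=\Delta_{ij}\big/\sqrt{\max(w_i,w_j)}.$$
By (6), $F_{ij}^2\le3|\Delta_{ij}|$.

For any $Z$ admissible in the definition of $Q$,
$$\sum_{i,j}Z_{ij}^2(w_i+w_j)\le\frac km\cdot2m+\frac kn\cdot2n=4k.$$
Put $y=\lambda\|\mathcal P_\Omega(\Delta)\|_1$. Cauchy–Schwarz and Lemma 11 give
$$Q(\Delta)^2\le4k\|F\|_F^2\le\frac{72k}p\|\mathcal P_\Omega(\Delta)\|_1+\frac{17600\,kb}{pm}\,mn\le\frac{Ry}{25}+\frac{R^2}{1600}.$$
The last step uses the value of $\lambda$ and the hypothesis $pm\ge C\alpha k\log n$. Therefore
$$Q(\Delta)\le\frac{\sqrt{Ry}}5+\frac R{40}\le\frac{R+y}{10}+\frac R{40}\le\frac{R+y}8.\qquad∎$$
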